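\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\one}{\mathds{1}}
\newcommand{\Xv}{\mathbf{X}}
\newcommand{\Yv}{\mathbf{Y}}
\newcommand{\pe}{P_{\mathrm{e}}}
\newcommand{\dpos}{d_{\mathrm{pos}}}
\newcommand{\dneg}{d_{\mathrm{neg}}}
\newcommand{\Nerr}{N_{\mathrm{err}}}
\newcommand{\nusymm}{\nu_{\mathrm{symm}}}
\newcommand{\cmean}{c_{\mathrm{mean}}}
\newcommand{\cvar}{c_{\mathrm{var}}}
\newcommand{\cmax}{c_{\mathrm{max}}}

\begin{document}

\title{A Short Proof of the Bounds for Noisy Group Testing \\ via Separate Decoding of Items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In group testing, $k$ defective items are to be found among $p$ items from the outcomes of pooled tests. Scarlett and Cevher bounded the number of i.i.d.\ Bernoulli tests needed when each item is decoded separately. We give a short, self-contained proof of their achievability bounds, for exact and partial recovery, and of their converse on the average number of errors, in the regime $k\to\infty$, $k=o(p)$. All of these are read off from the moments of the likelihood ratio of a single test. We prove two upper bounds on these moments, valid for every $k$ and for every noise model that depends only on the number of defectives in the test. They take the place of the concentration lemmas and the model-by-model asymptotic expansions of the original proof. For general noise, the converse and the partial recovery bounds that allow false negatives then need only one assumption, namely that the single-item mutual information is $\Omega(1/k)$.
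\end{abstract}

\section{Introduction}

Group testing seeks to identify the defective members of a large population using tests performed on pools of items \cite{Dor43,AJS19}. When the outcomes are noisy, a fast and natural approach is to treat each item as a binary hypothesis testing problem of its own. Malyutov and Mateev \cite{MM80} analyzed this approach for a bounded number of defectives. Scarlett and Cevher \cite{SC18} treated a growing number. For noiseless tests and for symmetric noise, they showed that it comes within a factor $\log 2$ of the optimal number of tests in the limit of low sparsity, and at all sublinear sparsity levels if a small fraction of errors is tolerated.

In this paper, we reprove the bounds of \cite{SC18} by a shorter argument. We first fix the model, and then explain what is proved and how the proof differs from earlier ones.

\subsection{Problem Setup}

The defective set $S$ is a uniformly random $k$-subset of $\{1,\dots,p\}$, where $1\le k<p$. There are $n$ tests, described by a matrix $\Xv\in\{0,1\}^{n\times p}$ whose entries are i.i.d.\ Bernoulli with parameter $q=\nu/k\in(0,1)$, independently of $S$. The entry $X_j^{(i)}$ indicates whether item $j$ is in test $i$, and $\Xv_j$ is the $j$-th column. Given $\Xv$ and $S$, the outcomes $\Yv=(Y^{(1)},\dots,Y^{(n)})$ are independent. Each is drawn from a law $P_{Y|N}$ on a finite alphabet, where $N$ is the number of defectives in the test. We call any such $P_{Y|N}$ a \emph{noise model}. In the \emph{symmetric noise model}, $Y$ is the bit $\one\{N\ge1\}$ flipped with a fixed probability $\rho\in(0,\frac12)$. The \emph{noiseless model} is the case $\rho=0$.

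For an estimate $\hat S$ and integers $0\le\dpos<p-k$ and $0\le\dneg<k$, the error probability is
\begin{equation}
\pe(\dpos,\dneg):=\PP\big[\,|\hat S\setminus S|>\dpos\ \text{ or }\ |S\setminus\hat S|>\dneg\,\big].
\end{equation}
Exact recovery is the case $\dpos=\dneg=0$. The converse concerns the mean of $\Nerr:=|\hat S\setminus S|+|S\setminus\hat S|$.

Asymptotic statements refer to $p\to\infty$ with $k\to\infty$ and $k=o(p)$. In these statements, $\eta>0$ is an arbitrary constant, and $\nu$ is either a positive constant or
\begin{equation}
\nusymm:=k(1-2^{-1/k})\to\log 2,
\end{equation}
the value for which $(1-q)^k=\frac12$. Moreover, $\dpos$ is either $0$ or $\Theta(k)$, and we write
\begin{equation}
\Lambda:=\begin{cases}\log p & \text{if }\dpos=0,\\ \log\frac pk & \text{if }\dpos=\Theta(k).\end{cases}
\end{equation}
Logarithms are natural, and $H_2$ and $D_2(\cdot\|\cdot)$ denote the binary entropy and the binary relative entropy.

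\subsection{Separate Decoding of Items}

A decoder is \emph{separate} if $\hat S=\{j:\phi_j(\Xv_j,\Yv)=1\}$ for some $\{0,1\}$-valued functions $\phi_j$. Let $P_X\times P_{Y|X_1}$ be the joint law of the entry $X_1$ of a defective item and the outcome $Y$ of the same test. Let $P_Y$ be its second marginal, and let $I_1:=I(X_1;Y)$. Outcomes with $P_Y(y)=0$ are deleted from the alphabet. As in \cite{MM80,SC18}, the achievability results use the likelihood ratio test
\begin{equation}
\phi_j=\one\{L>e^\gamma\},\qquad L:=\prod_{i=1}^n\ell(X_j^{(i)},Y^{(i)}),\qquad \ell(x,y):=\frac{P_{Y|X_1}(y|x)}{P_Y(y)},
\label{eq:dec}
\end{equation}
with a real threshold $\gamma$. The converse applies to all separate decoders.

\subsection{Related Work}

{\bf The original proof.} The analysis in \cite{SC18} reduces the error probability to a tail probability of $\log L$. That reduction is short, and the work lies in estimating the tail. In the noiseless case, $\log L$ is split into two sums, which are handled by Chernoff's and Hoeffding's inequalities. Under symmetric noise, Bernstein's inequality is combined with expansions of the mean and variance. Each partial recovery criterion has its own theorem. The converse adapts an argument from joint source-channel coding, and uses a further expansion of $I_1$. The survey \cite[Sec.~3.5]{AJS19} also outlines a proof by concentration.

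{\bf Moments of the likelihood ratio.} The work closest to ours is that of Laarhoven \cite{Laa14a}, who applied Chernoff's method \cite{Che52} to both error probabilities of \eqref{eq:dec}, using the function that we call $M$. Up to the choice of weights, the first inequality of Theorem~\ref{thm:main} is his bound. His theorem guarantees no false positives and the detection of at least one defective, with exact recovery stated as a conjecture. He evaluates $M$ by Taylor expansion, both in its argument for fixed $k$ and in $k$ for individual models. In the noiseless case this gives the factor $1-2^{-s}$ that reappears below. The limit of $kI_1$ is computed for several models in \cite{Laa14b}.

{\bf Other ingredients.} It is remarked in \cite[Sec.~V-C]{SC18} that the tests containing an item carry most of the information about it. Our first bound on $M$ turns this remark into an inequality, and the resulting exponent has the form of the Chernoff--Hellinger divergence of Abbe and Sandon \cite{AS15}. The variance estimate in Lemma~\ref{lem:M} is a special case of the maximal correlation bound of Dembo, Kagan and Shepp \cite{DKS01}. Proving a strong converse by changing the sign of the exponent is an idea of Arimoto \cite{Ari73}. We prove everything that we use.

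{\bf Other decoders and designs.} Later work on noisy group testing includes multi-step decoders \cite{SJ18}, designs with constant column weight \cite{GJLR20}, and exact thresholds for joint decoding \cite{CS24}. We do not consider these settings.

\subsection{Contributions}

The main result of \cite{SC18} is the set of bounds in its Corollaries 1--6. We prove all of them, for Bernoulli testing with $k\to\infty$ and $k=o(p)$:
\begin{itemize}
\item \emph{No false negatives.} For the noiseless and symmetric noise models with $\nu=\nusymm$, conditions \eqref{eq:noiseless} and \eqref{eq:symm} respectively ensure that $\pe(\dpos,0)\to0$. This gives \cite[Cors.~1, 2, 3(i), 4(i)]{SC18}.
\item \emph{False negatives allowed.} If $kI_1=\Omega(1)$ and $\dneg=\Theta(k)$, then $n\ge(1+\eta)\Lambda/I_1$ ensures that $\pe(\dpos,\dneg)\to0$. This gives \cite[Cors.~3(ii)--(iii), 4(ii)--(iii), 5]{SC18}.
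\item \emph{Converse.} If $kI_1=\Omega(1)$ and $n\le(1-\eta)\log(p/k)/I_1$, then every separate decoder has $\EE[\Nerr]\ge k(1-o(1))$. This gives \cite[Cor.~6]{SC18}.
\end{itemize}
For general noise, the last two statements are proved in \cite{SC18} under additional assumptions on the variance and range of $\log\ell$, which we do not need. The intermediate Theorems 1--7 of \cite{SC18} are recovered in remarks after Theorems~\ref{thm:main} and~\ref{thm:conv}.

The simplification comes from two bounds on $M$. The first, in Section~\ref{sec:exact}, uses Jensen's inequality to discard the tests that do not contain the item. These are the tests responsible for the splitting argument and the asymptotic expansions in \cite{SC18}. What remains is a random variable that is constant in the noiseless model and takes two values under symmetric noise. The second bound, in Section~\ref{sec:partial}, uses the symmetry among the $k$ defectives. It applies to exponents of both signs, so it yields the partial recovery results and the converse of Section~\ref{sec:conv} together.

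\section{Achievability Results with Exact Recovery}\label{sec:exact}

It costs nothing to allow false positives here, so we treat them alongside exact recovery.

\subsection{Additional Notation}

Fix an item $j$. Given $j\in S$, the pairs $(X_j^{(i)},Y^{(i)})$ are i.i.d.\ with law $P_X\times P_{Y|X_1}$. Given $j\notin S$, the column $\Xv_j$ is independent of $\Yv$, so the pairs are i.i.d.\ with law $P_X\times P_Y$. We write $\PP_1,\EE_1$ and $\PP_0,\EE_0$ for these two cases, and $(X_1,Y)$ for a generic pair. Thus $L$ is the likelihood ratio of $\PP_1$ to $\PP_0$. It is positive $\PP_1$-almost surely, and $I_1=\EE_1[\log\ell]$. Define
\begin{equation}
M(s):=\EE_1[\ell^{-s}],\qquad\text{so that}\qquad \EE_1[L^{-s}]=M(s)^n .
\end{equation}
Let $Z$ have the law of $\log\ell$ under $\PP_1$ conditioned on $X_1=1$, and set
\begin{equation}
G(s):=\nu\,\EE[1-e^{-sZ}],\qquad a:=\frac{k}{\dneg+1},\qquad b:=\frac{p-k}{\dpos+1}.
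\end{equation}
Note that $a,b\ge1$, and that $\log b=\Lambda+O(1)\to\infty$ in the asymptotic regime. Unless stated otherwise, the decoder is \eqref{eq:dec} with $e^\gamma=b/a$. This differs from the threshold in \cite{SC18}, whose corollaries assert only that some separate decoder succeeds.

\subsection{Initial Non-Asymptotic Bound}

\begin{thm}\label{thm:main} {\em (Non-asymptotic, exact or partial recovery)}
For every noise model and every $s\in[0,1]$,
\begin{equation}
\pe(\dpos,\dneg)\ \le\ a^{1-s}b^s\,M(s)^n\ \le\ a^{1-s}b^s\,e^{-nG(s)/k}.
\label{eq:main}
\end{equation}
\end{thm}
\begin{proof}
For any threshold $\gamma$, Markov's inequality applied to the numbers of false negatives and false positives gives
\begin{equation}
\pe(\dpos,\dneg)\le a\,\PP_1[L\le e^\gamma]+b\,\PP_0[L>e^\gamma].
\label{eq:markov}
\end{equation}
Since $\PP_0[L>e^\gamma]=\EE_1[L^{-1}\one\{L>e^\gamma\}]$, the right-hand side at $e^\gamma=b/a$ equals $a\,\EE_1[\min\{1,\frac{b}{aL}\}]$. The first inequality in \eqref{eq:main} now follows from $\min\{1,u\}\le u^s$.

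For the second, note that $\EE_1[\ell^{-1}\,|\,X_1=0]\le\sum_yP_Y(y)=1$. Jensen's inequality then gives $\EE_1[\ell^{-s}\,|\,X_1=0]\le1$, and hence
\begin{equation}
M(s)\le(1-q)+q\,\EE[e^{-sZ}]=1-\frac{G(s)}{k}\le e^{-G(s)/k}.
\end{equation}
\end{proof}

We remark that \eqref{eq:markov} also contains the general achievability theorems of \cite{SC18}, which leave the tail of $\log L$ unevaluated. Since $\EE_0[L]=1$, its last term is at most $be^{-\gamma}$, and for exact recovery this is \cite[Thm.~1]{SC18}. If $e^\gamma=\Theta(b/\delta_1)$ and $\PP_1[\log L\le\gamma]\le\psi$, we obtain $\pe(\dpos,\dneg)\le a\psi+O(\delta_1)$. The four recovery criteria then give \cite[Thms.~2--5]{SC18}.\footnote{The threshold in \cite[Thm.~5]{SC18} is to be read as the one in \cite[Thm.~3]{SC18}, as in its proof.}

\subsection{Asymptotic Analysis}

Theorem~\ref{thm:main} already gives an explicit sufficient number of tests for any model. The rest of this section converts it into the two-term form used in \cite{SC18}.

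\begin{thm}\label{thm:two} {\em (Two-term bound, no false negatives)}
Suppose that $s,A,B>0$ satisfy $G(s)\ge sA+B$, and that
\begin{equation}
n\ge(1+\eta)\max\Big\{\frac{k\log b}{A},\ \frac{k\log k}{B}\Big\}.
\end{equation}
Then $\pe(\dpos,0)\le\min\{k,b\}^{-\eta}$.
\end{thm}
\begin{proof}
Here $a=k$. If $s\le1$, then $nG(s)/k\ge(1+\eta)(s\log b+\log k)$, so \eqref{eq:main} is at most $(k^{1-s}b^s)^{-\eta}$. If $s>1$, then $G(1)\ge G(s)/s\ge A$, because $G$ is concave and $G(0)=0$. In this case, \eqref{eq:main} with exponent $1$ is at most $b^{-\eta}$.
\end{proof}

\subsection{Applications to Specific Models}

Take $\nu=\nusymm$, so that $Y$ is uniform on $\{0,1\}$ in both of the models below. Since $\nu/\log2\to1$ and $(\log b)/\Lambda\to1$, we may replace $\nu$ by $\log2$ in $G$, and $\log b$ by $\Lambda$, at the cost of halving $\eta$ for large $p$. Theorem~\ref{thm:two} therefore shows that $\pe(\dpos,0)\to0$ whenever, for some $s,A,B>0$ that may depend on $p$,
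\begin{equation}
(\log2)\,\EE[1-e^{-sZ}]\ge sA+B\qquad\text{and}\qquad n\ge(1+\eta)\max\Big\{\frac{k\Lambda}{A},\ \frac{k\log k}{B}\Big\}.
\label{eq:check}
\end{equation}

\noindent{\bf\underline{Noiseless model}:} Here $Z=\log2$ with probability one.

\begin{cor}\label{cor:noiseless} {\em (Noiseless, no false negatives)}
For the noiseless model with $\nu=\nusymm$, we have $\pe(\dpos,0)\to0$ provided that
\begin{equation}
n\ge(1+\eta)\min_{\delta\in(0,1)}\max\bigg\{\frac{k\Lambda}{(\log2)^2(1-\delta)},\ \frac{k\log k}{(\log2)\big((1-\delta)\log(1-\delta)+\delta\big)}\bigg\}.
\label{eq:noiseless}
\end{equation}
\end{cor}
\begin{proof}
Let $A$ and $B$ be the two denominators, and choose $s$ with $2^{-s}=1-\delta$. Then $(\log2)(1-2^{-s})=\delta\log2=sA+B$, so \eqref{eq:check} holds.
\end{proof}

The statements in \cite{SC18} have $(\log2)^2$ in place of $\log2$ in the second denominator, so they follow from \eqref{eq:noiseless}.

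\medskip
\noindent{\bf\underline{Symmetric noise model}:} Here $Z=\log(2(1-\rho))$ with probability $1-\rho$, and $Z=\log(2\rho)$ with probability $\rho$. Define
\begin{align}
c&:=(\log2)\,\EE[Z]=(\log2)\big(\log2-H_2(\rho)\big),\\
v&:=(\log2)\,\EE[Z^2]=(\log2)\big((1-\rho)\log^2(2(1-\rho))+\rho\log^2(2\rho)\big),\\
m&:=\max|Z|=\log\tfrac{1}{2\rho},
\end{align}
where the last equality holds because $4\rho(1-\rho)\le1$. These are the three constants in \cite[Cors.~2, 4]{SC18}.

\begin{cor}\label{cor:symm} {\em (Symmetric noise, no false negatives)}
For the symmetric noise model with fixed $\rho\in(0,\frac12)$ and $\nu=\nusymm$, we have $\pe(\dpos,0)\to0$ provided that
\begin{equation}
n\ge(1+\eta)\min_{\delta\in(0,1)}\max\bigg\{\frac{k\Lambda}{c(1-\delta)},\ \frac{(k\log k)\big(v+\frac13cm\delta\big)}{\frac12c^2\delta^2}\bigg\}.
\label{eq:symm}
\end{equation}
\end{cor}
\begin{proof}
Let $s=c\delta/(v+\frac13cm\delta)$, which is less than $3/m$. Bounding the exponential series by means of $r!\ge2\cdot3^{r-2}$ for $r\ge2$, we get
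\begin{equation}
(\log2)\,\EE[1-e^{-sZ}]\ \ge\ sc-\frac{s^2v}{2(1-sm/3)}\ =\ sc(1-\delta)+\tfrac12sc\delta .
\end{equation}
Thus \eqref{eq:check} holds with $A=c(1-\delta)$ and $B=\frac12sc\delta$.
\end{proof}

The series estimate is the familiar one behind Bernstein's inequality \cite[Ch.~2]{BLM13}. It serves only to reproduce the expression in \cite{SC18}, and one can do better without it. For example, for exact recovery with $\rho=0.11$ and $k=\Theta(\sqrt p)$, condition \eqref{eq:symm} asks for about $15.3\,k\log p$ tests, whereas \eqref{eq:main} with $s=\frac12$ asks for about $11.0\,k\log p$.

\medskip
\noindent{\bf\underline{Other noise models}:} The same computation applies to any model with $\EE[Z]>0$, on taking $c=\nu\EE[Z]$, $v=\nu\EE[Z^2]$ and $m=\max|Z|$. The analogous bounds in \cite{SC18} use $\cmean=kI_1$, $\cvar=k\var_1[\log\ell]$ and $\cmax=\max|\log\ell|$, all assumed to be $\Theta(1)$. They follow because $m\le\cmax$, $v\le\cvar+\cmean^2/k$, and $c=\cmean+O(1/k)$ by Lemma~\ref{lem:M} below.

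\section{Achievability Results with Partial Recovery}\label{sec:partial}

When $\Theta(k)$ false negatives are allowed, $a$ is bounded and small values of $s$ suffice. The following lemma controls $M$ near zero with a remainder that does not depend on the noise model.

\begin{lem}\label{lem:M} {\em (Model-free bounds)}
For every noise model,
\begin{gather}
M(s)\le1-sI_1+\frac{s^2}{k}\qquad\text{for all }s\in[-1,1], \label{eq:quad}\\
\nu\,\EE[Z]\le kI_1\le\nu\,\EE[Z]+\frac{\nu}{k}. \label{eq:mi}
\end{gather}
\end{lem}
\begin{proof}
Let $\pi:=\PP_1[X_1=1\,|\,Y]$. The $k$ defectives play symmetric roles, so $\pi=\EE[N|Y]/k$ with $N\sim\mathrm{Binomial}(k,q)$. Hence $\pi$ has mean $q$ and variance at most $\var[N]/k^2=q(1-q)/k$. By Bayes' rule, $\ell(1,Y)=\pi/q$ and $\ell(0,Y)=(1-\pi)/(1-q)$. Under $\PP_0$, the outcome $Y$ has the same law and is independent of $X_1$, so
\begin{equation}
\EE_0\big[(\ell-1)^2\one\{X_1=1\}\big]=\frac{\var[\pi]}{q}\le\frac{1-q}{k},\qquad
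\EE_0\big[(\ell-1)^2\one\{X_1=0\}\big]=\frac{\var[\pi]}{1-q}\le\frac{q}{k}.
\label{eq:chi}
\end{equation}

For real $z$ and $|s|\le1$, the inequality $e^{sz}\ge1+sz$ and the power series of $\cosh$ give
\begin{equation}
e^{-sz}\le1-sz+2(\cosh(sz)-1)\le1-sz+2s^2(\cosh z-1).
\end{equation}
At $z=\log\ell$ we have $2(\cosh z-1)=(\ell-1)^2/\ell$. The $\PP_1$-mean of this quantity is at most $\EE_0[(\ell-1)^2]$, which is at most $1/k$ by \eqref{eq:chi}. This proves \eqref{eq:quad}.

Finally, $I_1-q\,\EE[Z]=\EE_1[\one\{X_1=0\}\log\ell]$ is $1-q$ times a relative entropy, so it is non-negative. Since $\log\ell\le\ell-1$ and $\EE_0[\ell\,|\,X_1=0]=1$, it is at most the second expectation in \eqref{eq:chi}. Multiplying by $k$ gives \eqref{eq:mi}.
\end{proof}

\subsection{General Partial Recovery Achievability Results}

If $kI_1\ge c_0$ for some $c_0\in(0,1]$, then \eqref{eq:quad} implies that
\begin{equation}
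M(s)^n\le\exp\Big(-snI_1\Big(1-\frac{s}{c_0}\Big)\Big)\qquad\text{for all }s\in[-1,1].
\label{eq:Mn}
\end{equation}

\begin{thm}\label{thm:gen} {\em (General noise models)}
Let $c_0,\eta\in(0,1]$, and suppose that $kI_1\ge c_0$. If $n\ge(1+\eta)(\log b)/I_1$, then
\begin{equation}
\pe(\dpos,\dneg)\le a\,b^{-c_0\eta^2/8}.
\end{equation}
\end{thm}
\begin{proof}
Take $s=c_0\eta/4$. Since $(1+\eta)(1-\eta/4)\ge1+\eta/2$, we obtain $M(s)^n\le b^{-s(1+\eta/2)}$ from \eqref{eq:Mn}. Now apply \eqref{eq:main}.
\end{proof}

\subsection{Applications to Specific Models}

In the noiseless and symmetric noise models, a test containing a defective is negative with probability $\rho$, and $P_Y(0)=\rho+(1-2\rho)(1-q)^k$. Hence $\EE[Z]=D_2(\rho\,\|\,P_Y(0))$, and \eqref{eq:mi} gives
\begin{equation}
kI_1\to C(\nu,\rho):=\nu\,D_2\big(\rho\,\big\|\,\rho+(1-2\rho)e^{-\nu}\big)>0
\label{eq:C}
\end{equation}
for fixed $\nu>0$ and $\rho\in[0,\frac12)$. For $\nu=\nusymm$, the limit is $C(\log2,\rho)=(\log2)(\log2-H_2(\rho))$.

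\begin{cor}\label{cor:partial} {\em (Partial recovery, and exact recovery at low sparsity)}
Consider any noise model with $kI_1\ge c_0$ for a constant $c_0\in(0,1]$, and let $\eta\in(0,1]$.

(i) If $\dneg=\Theta(k)$ and $n\ge(1+\eta)\Lambda/I_1$, then $\pe(\dpos,\dneg)\to0$.

(ii) If $k=O(p^\theta)$ for a constant $\theta<c_0\eta^2/8$, and $n\ge(1+\eta)(\log p)/I_1$, then $\pe(0,0)\to0$.

In particular, for the noiseless and symmetric noise models with $\nu=\nusymm$ and $\dneg=\Theta(k)$, we have $\pe(\dpos,\dneg)\to0$ provided that
\begin{equation}
n\ge(1+\eta)\frac{k\Lambda}{(\log2)(\log2-H_2(\rho))}.
\end{equation}
For any fixed $\nu>0$, the same holds with $C(\nu,\rho)$ as the denominator.
\end{cor}
\begin{proof}
For (i), we have $a=O(1)$ and $\log b=\Lambda+O(1)\to\infty$, so we apply Theorem~\ref{thm:gen} with $\eta/2$. For (ii), we apply it with $a=k$ and $b=p-k$. The remaining claims follow from (i) and \eqref{eq:C}.
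\end{proof}

\section{Converse Results}\label{sec:conv}

The converse uses the same quantity $\EE_1[\min\{1,\frac{b}{aL}\}]$, with $a=k$ and $b=p-k$, but bounds it from below.

\subsection{Initial Non-Asymptotic Bound}

\begin{thm}\label{thm:conv} {\em (Non-asymptotic converse)}
For every noise model, every separate decoder and every $t>0$,
\begin{equation}
\EE[\Nerr]\ge k\bigg(1-\Big(\frac{k}{p-k}\Big)^tM(-t)^n\bigg).
\label{eq:conv}
\end{equation}
\end{thm}
\begin{proof}
Item $j$ is defective with probability $k/p$, and $\PP_0[\phi_j=1]\ge\EE_1[L^{-1}\one\{\phi_j=1\}]$. Hence its probability of being decoded incorrectly is
\begin{equation}
\frac kp\,\PP_1[\phi_j=0]+\frac{p-k}{p}\,\PP_0[\phi_j=1]\ \ge\ \frac kp\,\EE_1\Big[\min\Big\{1,\frac{p-k}{kL}\Big\}\Big].
\label{eq:item}
\end{equation}
Sum over $j$, and use $\min\{1,u\}\ge1-u^{-t}$.
\end{proof}

The right-hand side of \eqref{eq:item} is also at least $\frac kp\PP_1[L\le\frac{p-k}{k}]$. This is \cite[Thm.~6]{SC18}, and summing it over $j$ gives \cite[Thm.~7]{SC18}.

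\subsection{Applications to Specific Models}

\begin{cor}\label{cor:conv} {\em (Converse for the average number of errors)}
Fix $\nu>0$ and $\eta\in(0,1)$. Every separate decoder has $\EE[\Nerr]\ge k(1-o(1))$ in each of the following cases:

(i) The tests are noiseless, and $n\le(1-\eta)\,k\log(p/k)/(\log2)^2$.

(ii) The noise is symmetric with fixed $\rho\in(0,\frac12)$, and $n\le(1-\eta)\,k\log(p/k)/C(\nu,\rho)$.

(iii) The noise model satisfies $kI_1\ge c_0$ for a constant $c_0\in(0,1]$, and $n\le(1-\eta)\log(p/k)/I_1$.

The same holds for $\nu=\nusymm$, with $C(\log2,\rho)$ in (ii).
\end{cor}
\begin{proof}
For (iii), take $t=c_0\eta$. By \eqref{eq:Mn}, we have $M(-t)^n\le e^{tnI_1(1+\eta)}\le(p/k)^{t(1-\eta^2)}$. The subtracted term in \eqref{eq:conv} is therefore at most $\frac{p}{p-k}(k/p)^{c_0\eta^3}$, which tends to zero.

Case (ii) follows from (iii) and \eqref{eq:C}. So does case (i), once we know that $C(\nu,0)\le(\log2)^2$. With $u=e^{-\nu}$, we have $C(\nu,0)=\log u\cdot\log(1-u)$. This is symmetric about $u=\frac12$, and its derivative in $u$ has the sign of $(1-u)\log(1-u)-u\log u$. The latter function is concave on $[0,\frac12]$ and vanishes at both endpoints, so it is non-negative there. The maximum is thus attained at $u=\frac12$.
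\end{proof}

\section{Conclusion}

We have derived the achievability and converse bounds of \cite{SC18} from the inequalities $1-u^{-t}\le\min\{1,u\}\le u^s$ and two bounds on the function $M$, neither of which depends on the details of the noise. As in \cite{SC18}, the test matrix is i.i.d.\ Bernoulli and the converse concerns the average number of errors. We have not addressed the questions raised there about converses for the error probability or for arbitrary test matrices.

\begin{thebibliography}{99}

\bibitem{Dor43} R.~Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol.~14, no.~4, pp.~436--440, 1943.

\bibitem{AJS19} M.~Aldridge, O.~Johnson, and J.~Scarlett, ``Group testing: An information theory perspective,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~15, no.~3--4, pp.~196--392, 2019.

\bibitem{MM80} M.~B.~Malyutov and P.~S.~Mateev, ``Planning of screening experiments for a nonsymmetric response function,'' \emph{Math. Notes}, vol.~27, 1980.

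\bibitem{SC18} J.~Scarlett and V.~Cevher, ``Near-optimal noisy group testing via separate decoding of items,'' \emph{IEEE J. Sel. Topics Signal Process.}, 2018, arXiv:1710.08704.

\bibitem{Laa14a} T.~Laarhoven, ``Asymptotics of fingerprinting and group testing: Capacity-achieving log-likelihood decoders,'' 2014, arXiv:1404.2825.

\bibitem{Che52} H.~Chernoff, ``A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations,'' \emph{Ann. Math. Statist.}, vol.~23, no.~4, pp.~493--507, 1952.

\bibitem{Laa14b} T.~Laarhoven, ``Asymptotics of fingerprinting and group testing: Tight bounds from channel capacities,'' 2014, arXiv:1404.2576.

\bibitem{AS15} E.~Abbe and C.~Sandon, ``Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery,'' in \emph{IEEE Symp. Found. Comput. Sci. (FOCS)}, 2015.

\bibitem{DKS01} A.~Dembo, A.~Kagan, and L.~A.~Shepp, ``Remarks on the maximum correlation coefficient,'' \emph{Bernoulli}, vol.~7, no.~2, pp.~343--350, 2001.

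\bibitem{Ari73} S.~Arimoto, ``On the converse to the coding theorem for discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~3, pp.~357--359, 1973.

\bibitem{SJ18} J.~Scarlett and O.~Johnson, ``Noisy non-adaptive group testing: A (near-)definite defectives approach,'' 2018, arXiv:1808.09143.

\bibitem{GJLR20} O.~Gebhard, O.~Johnson, P.~Loick, and M.~Rolvien, ``Improved bounds for noisy group testing with constant tests per item,'' 2020, arXiv:2007.01376.

\bibitem{CS24} J.~Chen and J.~Scarlett, ``Exact thresholds for noisy non-adaptive group testing,'' 2024, arXiv:2401.04884.

\bibitem{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford Univ. Press, 2013.

\end{thebibliography}

\end{document}
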